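# Exactly Gaussian Sensing: The Resolution Cost of a Worst-Case Noise Model in Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensing-aware federated learning (FL) models sensing noise as Gaussian and regards this as the worst case. The claim holds for every learning task if a device can turn its physical readings into data that follow the Gaussian model. This paper determines how many readings that takes when the device may decide adaptively when to stop. Let $\nu_s$ be the law of one reading of the clean value $s$. To produce $n$ features with Gaussian noise of variance $\sigma_v^2$, the necessary and sufficient average resolution is, to first order as $\sigma_v\to0$,

$$\sup_{s'\ne s}\ \frac{\min\{(s-s')^2/(2\sigma_v^2),\ \ln n\}}{D(\nu_s\|\nu_{s'})}.$$

One rule attains this value for all $s$. The cost saturates in $n$, and at the saturation value the output can be made *exactly* Gaussian. For unbiased sensors of a given variance, non-Gaussianity costs at most $\frac13\ln n$ extra readings, and the factor $\frac13$ is sharp. Poisson and speckle noise need no extra readings to first order, whereas additive Laplace noise can need many.

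## I. Introduction

Edge devices acquire their training data through physical sensors, and the quality of that data is a design variable. Karbalayghareh, Love, and Brinton [1], [2] let each device in an FL system choose a sensing modality, power, and resolution. These choices set the variance of an additive Gaussian noise.

Real sensors are not Gaussian. Remark 2 of [1] appeals to maximum entropy to treat the Gaussian law as the worst additive noise of a given variance, and leaves Poisson and multiplicative noise open. Entropy, however, does not order sensors by how well one can learn from them.

We therefore ask: *what resolution does a real sensor need before the Gaussian model is a valid worst case for every learning task?* Following Blackwell [3] and Le Cam [4], we require the device to generate Gaussian-model data from its readings without knowing the clean signal. Averaging does not achieve this, because the small non-Gaussian errors it leaves in each feature become detectable in a large dataset.

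### A. Related Works

Gaussian noise is the worst additive noise for mutual information [5] and network capacity [6]. These results concern coded transmission, whereas a device cannot encode the signal it senses.

The closest work with a Gaussian target is by Lou, Bresler, and Pananjady [7]. They convert a Laplace, Erlang, or uniform observation into an approximate observation from another family. Their Laplace-to-Gaussian conversion with error $\epsilon$ has output variance of order $\ln(1/\epsilon)$. For finitely many parameter values and fixed sample sizes, exact conversion is governed by Rényi-type divergences [8], [9]. Relative entropy appears as the cost of sequentially sampling a two-state Brownian signal in [10].

Exact simulation from a random number of observations is the subject of Bernoulli factories. That literature establishes existence [11], tail bounds on the number of observations [12], [13], and order-optimality against the sequential Cramér–Rao bound [14]. To our knowledge, the optimal constant for a Gaussian target has not been determined. We show that it is in general larger than the Cramér–Rao value.

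We borrow three ideas. The first is the use of monotone envelopes under subsampling [12], [15]. The second is a second-order correction of those envelopes [13]. The third is a short first stage followed by a rarely used long one, as in feedback coding [16]. Our converse is an application of Wald's inequality [17]. The main new result is that this converse can be attained, even with zero error.

### B. Contributions

- We find the minimum average resolution for a smooth calibrated sensor, simultaneously at every clean value, with a strong converse. Achievability also covers uncalibrated digital sensors.
- We attain the minimum with an exactly Gaussian output. Guarantees proved under the Gaussian model then hold unchanged for datasets of any size.
- We derive the sharp universal overhead $\frac13\ln n$ and evaluate the cost of four sensing modalities.

*Notation:* $D$ is relative entropy in nats, $\mathrm{TV}$ is total variation distance, and $\phi_a$ is the $\mathcal N(0,a)$ density. Distances between probability vectors are in $\ell_1$. For $f\ge0$, we write $|f|=\int f\,dy$. Positive constants $c,C$ may change between lines.

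## II. System Model

### A. Local Data Sensing

In [1], sensing at power $P$ and resolution $q$ adds independent Gaussian noise of variance $\sigma_v^2=\sigma^2/q$ to each feature, where $\sigma^2\propto1/P$. Sensing time and energy are proportional to $q$. These are the laws obeyed by an average of $q$ independent readings, and we take this as the meaning of resolution.

A *sensor* is a set $\mathcal P$ of possible laws of one reading. Each $\nu\in\mathcal P$ determines a clean value $s(\nu)\in\mathbb R$. The readings of a feature are i.i.d. from an unknown $\nu\in\mathcal P$. Different features are read independently given their laws. The noise need not be additive or signal-independent.

### B. Adaptive Front End

A *front end* reads one feature sequentially, using private randomness. It stops after an almost surely finite number $Q$ of readings and outputs a real number $Y$, whose law is denoted by $F_\nu$. Its *average resolution* is $\mathbb E_\nu Q$.

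Let $t=1/\sigma_v^2$ be the target precision, so that the nominal resolution is $q=\sigma^2t$. Applying the front end separately to $n$ features gives the dataset error

$$\Delta_n=\sup_{\nu_1,\dots,\nu_n\in\mathcal P}\mathrm{TV}\Big(\bigotimes_iF_{\nu_i},\ \bigotimes_i\mathcal N(s(\nu_i),1/t)\Big).$$

The front end is *exact* if $F_\nu=\mathcal N(s(\nu),1/t)$ for every $\nu\in\mathcal P$.

**Remark 1.** Local training and over-the-air aggregation form a randomized function of the sensed data. Given the clean data, the law of the whole FL trajectory is therefore within $\Delta_n$ of its law under the Gaussian model. If gradients of the clean loss are bounded by $G$, the expected average squared gradient norm studied in [1] changes by at most $G^2\Delta_n$.

**Remark 2.** For a finite reading alphabet and infinitely many clean values, exactness requires unbounded $Q$. Otherwise $F_\nu$ is a polynomial in $\nu$ of bounded degree, so the output laws span a finite-dimensional space. Gaussian laws with a common variance and distinct means are linearly independent.

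## III. Resolution Analysis

### A. Preliminaries and Assumptions

We consider sensors satisfying either of two conditions.

**A1. Calibrated sensor:** $\mathcal P=\{\nu_s:s\in\mathcal I\}$ is a known family on $\mathbb R$, indexed by a compact interval. For each $\psi\in C_c^\infty(\mathbb R)$, the map $s\mapsto\int\psi\,d\nu_s$ is smooth on an open interval containing $\mathcal I$. Its derivative is $\int\psi\ell_s\,d\nu_s$, where the score $\ell_s$ has mean zero and variance $I(s)$. The function $2D(\nu_s\|\nu_{s'})/(s-s')^2$, set to $I(s)$ on the diagonal, is positive, finite, and continuous on $\mathcal I^2$.

**A2. Digital sensor:** $\mathcal P$ is any compact set of probability vectors $p$ on a finite alphabet $\mathcal X$, and $s(p)=h(p)$ for a smooth $h:\mathbb R^{\mathcal X}\to\mathbb R$. Many laws may share a clean value. We put

$$\Sigma(p)=\operatorname{diag}(p)-pp^\top,\qquad v(p)=\nabla h(p)^\top\Sigma(p)\nabla h(p).$$

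For unbiased readings, we take $h$ to be the mean, so that $v$ is the variance.

For $\beta\in(0,\infty]$, define

$$K(\nu,\nu')=\tfrac12\big(s(\nu)-s(\nu')\big)^2,\qquad \rho_\beta(\nu)=\sup_{\nu'\in\mathcal P\setminus\{\nu\}}\frac{\min\{K(\nu,\nu'),\beta\}}{D(\nu\|\nu')}.\tag{1}$$

We use three standard results.

- **Wald [17].** If $D(\nu\|\nu')<\infty$, every front end satisfies $D(F_\nu\|F_{\nu'})\le\mathbb E_\nu[Q]\,D(\nu\|\nu')$.
- **Hoeffding [18, Thm. 4].** A sum sampled without replacement is dominated in convex order by the sum sampled with replacement. It therefore obeys the Hoeffding and Bernstein inequalities.
- **Hájek [19].** Draw $q_0$ items without replacement from $q_1$ items of type (empirical law) $p$, and let $a$ be their type. If $t\to\infty$, $q_0/t\to b>0$, $q_1/t\to M>b$, and $p\to p_*$, then $\sqrt t(a-p)\Rightarrow\mathcal N(0,(b^{-1}-M^{-1})\Sigma(p_*))$.

Lemmas 1–3 below assume A2. Appendix C reduces A1 to that case.

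### B. Decomposition of the Output Law

Fix stage lengths $q_0<q_1<\cdots$, and let $\hat p_j$ be the type of the first $q_j$ readings. Given $\hat p_j$, the type $\hat p_{j-1}$ is that of a sample drawn without replacement. This conditional law does not depend on the unknown $p$.

Given nonnegative integrable *proposals* $g_j(y,\hat p_j)$, set $\bar f_0=0$ and define

$$\bar f_j=\mathbb E[f_{j-1}(y,\hat p_{j-1})\mid\hat p_j],\qquad f_j=\bar f_j+\lambda_j(g_j-\bar f_j)^+.\tag{2}$$

Here $\lambda_j=\lambda_j(\hat p_j)$ is the largest number in $[0,1]$ for which $|f_j|\le1$. If the front end reaches stage $j$, it stops with probability

$$\frac{|f_j|-|\bar f_j|}{1-|\bar f_j|}\tag{3}$$

and draws $Y$ from the density proportional to $f_j-\bar f_j$. We set $0/0=0$.

**Lemma 1** (Staged sampling). *This rule satisfies*

$$\Pr(Q\le q_j,\ Y\in dy\mid\hat p_j)=f_j(y,\hat p_j)\,dy.$$

*Moreover, $f_j\le\max\{\bar f_j,g_j\}$ and $|f_j|\ge\min\{1,|g_j|\}$.*

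*Proof.* We use induction on $j$. Given $\hat p_{j-1}$, the history through stage $j-1$ is independent of $\hat p_j$. Hence, given $\hat p_j$, earlier outputs have density $\bar f_j$, and stage $j$ is reached with probability $1-|\bar f_j|$. Rule (3) adds the density $f_j-\bar f_j$. The first inequality follows from (2). For the second, either $\lambda_j=1$ and $f_j\ge g_j$, or $|f_j|=1$. ∎

We will show that the output density is *at most* the Gaussian density. Since both have unit mass, they must then be equal.

### C. Bounding the Proposals

*1) Late stages:* Write

$$d=y-h(p),\quad z=\sqrt t\,d,\quad w=1+z^2,\quad \Phi(y,p)=\sqrt t\,\phi_1(z).$$

With derivatives taken in $p$, define

$$A=\frac{\operatorname{tr}(\Sigma\nabla^2\Phi)}{2\Phi}=\frac t2\Big[v(p)(z^2-1)+d\operatorname{tr}(\Sigma\nabla^2h)\Big].$$

For a sample size $q$ and $u=t/q$, let

$$G_q(y,p)=\Phi\,\exp\!\big(-A/q-u^{3/2}w\big)\,\mathbf 1\{|y|\le u^{-1/8}\}.\tag{4}$$

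The term $A/q$ cancels the leading bias of $\Phi$ evaluated at a type. The term $u^{3/2}w$ absorbs the remainder. For $t\ge1$ and $u\le1$, we have $|A|\le Ctw$, so

$$\Phi e^{-Cuw}\le G_q\le\Phi e^{Cuw}\qquad\text{when }|y|\le u^{-1/8}.\tag{5}$$

**Lemma 2** (Monotone envelopes). *There is $u_0>0$, depending only on $h$ and $\mathcal X$, such that the following holds for $t\ge1$ and $u=t/q\le u_0$. We have $|G_q(\cdot,p)|\ge1-3u^{3/2}$ for every probability vector $p$. If $a$ is the type of $q$ items drawn without replacement from $2q$ items of type $p$, then*

$$\mathbb E\,G_q(y,a)\le e^{-u^{3/2}/5}\,G_{2q}(y,p)\qquad\text{for all }y.$$

*Proof.* See Appendix A. ∎

*2) First stage:* Fix a nonempty compact set $\mathcal P_0\subseteq\mathcal P$ on which the front end should be fast. Given constants $b,\epsilon,M$, put

$$q_0=\lceil bt\rceil,\qquad q_j=2^{j-1}\lceil Mt\rceil,\quad g_j=G_{q_j}\quad(j\ge1),$$

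and

$$g_0(y,p)=(1-M^{-5/4})\sqrt t\,\phi_{1-v(p)/b}(z)\tag{6}$$

if $|z|\le M^{1/16}$ and $\operatorname{dist}(p,\mathcal P_0)\le\epsilon$. Otherwise $g_0=0$. Thus the first stage adds Gaussian dither to a plug-in estimate, but only when the readings look typical of $\mathcal P_0$.

**Lemma 3** (Early stopping). *Let $\beta\in(0,\infty]$ and $b>\sup_{\mathcal P_0}\max\{v,\rho_\beta\}$. Take $\epsilon$ small enough, then $M$ large enough, then $t$ large enough. For every $p\in\mathcal P$,*

$$\mathrm{TV}\big(F_p,\mathcal N(h(p),1/t)\big)\le e^{-\beta t},\qquad \mathbb E_pQ\le2Mt,$$

*where $e^{-\infty}=0$. For every $p\in\mathcal P_0$, we have $\mathbb E_pQ\le(b+2M^{-1/4})t$.*

*Proof.* See Appendix B. ∎

These lemmas give the main result.

**Theorem 1.** *Fix a sensor, and let $t\to\infty$ with $(\ln n)/t\to\beta\in(0,\infty]$.*

*(a) Under A1, there are front ends with $\Delta_n\to0$ and*

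$$\mathbb E_\nu Q\le(\rho_\beta(\nu)+o(1))\,t\qquad\text{uniformly in }\nu\in\mathcal P.$$

*For $\beta=\infty$, they are exact for all sufficiently large $t$.*

*(b) Under A2, the same holds with $\rho_\beta$ replaced by any continuous function $b\ge\max\{v,\rho_\beta\}$ on $\mathcal P$.*

*(c) For any sensor, if $\limsup\mathbb E_\nu Q/t<\rho_\beta(\nu)$ for some $\nu$, then $\Delta_n\to1$. An exact front end satisfies $\mathbb E_\nu Q\ge\rho_\infty(\nu)\,t$ for every $\nu$ and every $t$.*

*Proof.* See Appendix C. ∎

Under A1, nearby values $s'$ contribute $1/I(s)$ to (1), which is the Cramér–Rao cost. A distant value can cost more, since its readings may imitate those of $s$ more often than Gaussian noise would. Such imitations must be either as rare as in the Gaussian model or too rare to appear among $n$ features. The theorem shows that there is no other first-order obstruction.

## IV. Problem Formulation and Solution Approach

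### A. Minimum-Energy Gaussian Sensing

Suppose each reading has a fixed energy cost, and the designer seeks the least average resolution that makes the Gaussian model valid. Under A1, Theorem 1 solves this problem to first order. For a guarantee at all clean values and all dataset sizes, the law $\sigma_v^2=\sigma^2/q$ becomes

$$\sigma_v^2=(1+o(1))\,\frac{c^\star}{\sup_\nu\mathbb E_\nu Q},\qquad c^\star=\sup_{\nu\ne\nu'}\frac{(s(\nu)-s(\nu'))^2}{2D(\nu\|\nu')}.\tag{7}$$

For a finite dataset, a variance specification already determines a sufficient budget.

**Corollary 1.** *Assume A1 or A2, with unbiased readings of variance at most $\sigma^2$. Let $(\ln n)/t\to\beta\in(0,\infty)$. Then $\Delta_n\to0$ is achievable with average resolution at most*

$$(1+o(1))\Big(\frac{\sigma^2}{\sigma_v^2}+\frac13\ln n\Big).$$

*No smaller constant than $\frac13$ works for all such sensors and all $\beta$.*

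*Proof.* We follow the divergence bound of Nishiyama and Sason [20]. Put $d=|s(\nu)-s(\nu')|$ and $\nu^\lambda=(1-\lambda)\nu+\lambda\nu'$. Differentiating $D(\nu\|\nu^\lambda)$ gives

$$D(\nu\|\nu')=\int_0^1\chi^2(\nu\|\nu^\lambda)\,\frac{d\lambda}{\lambda}.$$

By Cauchy–Schwarz, $\chi^2(\nu\|\nu^\lambda)\ge\lambda^2d^2/\operatorname{Var}(\nu^\lambda)$. Hence, with $\mu=d/\sqrt{d^2+4\sigma^2}$,

$$D(\nu\|\nu')\ge K\int_0^1\frac{2\lambda\,d\lambda}{\sigma^2+\lambda(1-\lambda)d^2}=2\mu\operatorname{artanh}\mu.\tag{8}$$

Jensen's inequality yields $D\ge K/(\sigma^2+K/3)$. Thus $\rho_\beta\le\sigma^2+\beta/3$, and Theorem 1 applies.

For sharpness, take the two laws on $\{\pm\sqrt{\sigma^2+d^2/4}\}$ with means $\pm d/2$, where $d^2=2\beta$. They attain equality in (8). This sensor has $\rho_\beta=\sigma^2+\beta/3+O(\beta^2)$ as $\beta\to0$, and Theorem 1(c) finishes the proof. ∎

### B. Front-End Procedure

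**Algorithm 1: Adaptive Gaussian front end**

1. Under A1, pass each reading through the finite quantizer of Appendix C.
2. Use $\lceil\sqrt t\rceil$ pilot readings to select $\mathcal P_0$ and $b$, as in Appendix C.
3. Start again with fresh readings. For $j=0,1,\dots$, read until $q_j$ readings are available, compute (2), and stop with probability (3).
4. On stopping, output a draw from the density proportional to $f_j-\bar f_j$.

A wrong pilot decision increases the number of readings but does not affect the accuracy guarantee.

## V. Numerical Examples

Table I evaluates (7). Its entries are analytical, and no simulations are reported. The length of $\mathcal I$ is $R$, and $\mathcal I\subset(0,\infty)$ in the first two rows.

**Table I. Cost of exactly Gaussian sensing**

| Modality | $c^\star$ | Behavior when $\sigma^2\propto1/P$ |
|---|---|---|
| Poisson counts with largest variance $\sigma^2$ | $\sigma^2$ | $P^{-1}$ |
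| Gamma speckle with largest variance $\sigma^2$ | $\sigma^2$ | $P^{-1}$ |
| Additive Laplace with variance $\sigma^2$ | $\dfrac{R^2}{2(x-1+e^{-x})}$, $x=\dfrac{\sqrt2R}{\sigma}$ | $P^{-1/2}$ |
| Uncalibrated digital on $[-1,1]$ with variance at most $\sigma^2$ | $\sim\dfrac2{\ln(1/\sigma^2)}$ as $\sigma\to0$ | $1/\ln P$ |

*Poisson and speckle noise.* These are natural exponential families with mean $s$ and variance $V(s)$. Therefore $D(\nu_s\|\nu_{s'})=\int_s^{s'}(r-s)V(r)^{-1}dr$, which gives $c^\star=\max V$. The Gaussian model at the largest variance is thus an exact worst case, with no first-order increase in average resolution.

*Laplace noise.* Here $D=x-1+e^{-x}$ with $x=\sqrt2|s-s'|/\sigma$. The ratio $D/x^2=\int_0^1(1-\lambda)e^{-\lambda x}d\lambda$ decreases in $x$, which gives the table entry. It exceeds $\sigma^2$ once $R$ exceeds approximately $1.808\sigma$. At $R=10\sigma$ it is $3.8\sigma^2$, and at $R=100\sigma$ it is $35.6\sigma^2$.

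For finite $\beta$, the worst distance is $\min\{R,\sqrt{2\beta}\}$. On a wide range, the nominal resolution $q$ therefore suffices to first order precisely when $q/\ln n$ is at least a constant close to $0.612$.

*Uncalibrated sensor.* Let $\mathcal P$ contain all laws of variance at most $\sigma^2<1$ on a finite subset of $[-1,1]$ that includes $\pm1$. The two laws on $\{\pm1\}$ with means $\pm m$, where $m=\sqrt{1-\sigma^2}$, give $c^\star\ge m/\operatorname{artanh}m$. Using $d\le2$ in (8) gives $c^\star\le1/(\mu\operatorname{artanh}\mu)$ with $\mu=(1+\sigma^2)^{-1/2}$. Both bounds have the stated asymptotics. For small $\sigma$ we have $c^\star\ge v$, so Theorem 1(b) attains $c^\star$.

## VI. Conclusion

The resolution needed to realize the Gaussian sensing model is determined by pairwise relative entropies, and the realization can be exact. At nominal average resolution, the worst-case claim holds for the Poisson and speckle models but can fail for additive noise. This does not contradict the convergence bound of [1], since our converse uses a detection task with asymmetric errors.

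The results are first-order in $t$ for a fixed sensor and assume that features are read independently. They control average energy. Maximum latency and efficient evaluation of (2) remain open.

## Appendix A: Proof of Lemma 2

Under the density $\Phi(\cdot,p)$, we have $\mathbb EA=0$ and $\mathbb Ew=2$. The inequality $e^{-x}\ge1-x$ gives

$$|G_q|\ge1-2u^{3/2}-\mathbb E\big[(1+Cuw)\mathbf 1\{|Y|>u^{-1/8}\}\big].$$

Here $Y$ is Gaussian with bounded mean and variance at most one. The last term is therefore at most $u^{3/2}$ for small $u$.

For the second claim, put $B=u^{-1/8}$. We may assume $|y|\le B$, since otherwise the left side vanishes. Then $|d|\le2B$ throughout the simplex. Let $U=A/q+u^{3/2}w$ and $L=\ln\Phi-U$. Direct differentiation gives

$$\begin{aligned}
\|\nabla\ln\Phi\|&\le C\sqrt{tw},&\|\nabla^2\ln\Phi\|+\|\nabla^3\ln\Phi\|&\le CtB,\\
\|\nabla U\|&\le CuB\sqrt{tw},&\|\nabla^2U\|+\|\nabla^3U\|&\le CutB^2.
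\end{aligned}\tag{9}$$

We will also use $1/q\le u$, $uB\le1$, and $\sqrt{tw}\le CtB$.

First delete one random item from $q+1$ items of type $p$. The new type is $p+\xi/q$, where $\xi$ is bounded, has mean zero, and has covariance $\Sigma(p)$. Write

$$L(p+\xi/q)-L(p)=x_1+x_2+x_3$$

for the linear term, the quadratic term, and the Taylor remainder. By (9),

$$x_1^2\le Cuw/q,\quad |x_1|\le CuB,\quad |x_2|\le CuB/q,\quad |x_3|\le Cu^2B/q.$$

Consequently,

$$e^{x_1+x_2+x_3}=1+x_1+x_2+\tfrac12x_1^2+O(u^2B^2w/q).$$

We have $\mathbb Ex_1=0$. Using (9) again,

$$\mathbb E\big[x_2+\tfrac12x_1^2\big]=\frac{\operatorname{tr}\!\big(\Sigma(\nabla^2L+\nabla L\nabla L^\top)\big)}{2q^2}=\frac A{q^2}+O(u^2B^2w/q).$$

Since $u^2B^2=u^{7/4}$, it follows that

$$\ln\frac{\mathbb E\,G_q(y,p+\xi/q)}{G_q(y,p)}\le\frac A{q^2}+\frac{Cu^{7/4}w}{q}.$$

On the other hand, for $q\ge4$,

$$\ln\frac{G_{q+1}(y,p)}{G_q(y,p)}=\frac A{q(q+1)}+u^{3/2}w\big(1-(1+1/q)^{-3/2}\big)\ge\frac A{q^2}+\frac{(u^{3/2}-Cu^2)w}{q}.$$

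For small $u$, these two bounds give

$$\mathbb E\,G_q(y,p+\xi/q)\le e^{-u^{3/2}/(2q)}\,G_{q+1}(y,p).$$

Now delete items one at a time from $2q$ down to $q$. The restriction on $y$ holds at every intermediate size. The exponents add to at least

$$\frac12\int_q^{2q}t^{3/2}m^{-5/2}\,dm=\frac{1-2^{-3/2}}3u^{3/2}\ge\frac{u^{3/2}}5.\qquad∎$$

## Appendix B: Proof of Lemma 3

Constants $c,C$ in this appendix do not depend on $M$ or $t$. Put $b'=\sup_{\mathcal P_0}\max\{v,\rho_\beta\}$ and fix $b''\in(b',b)$.

Let $J$ be the range of $h$ on the simplex, enlarged by one at each end. For large $t$, the proposal $g_0$ vanishes outside $J$. For large $M$, the indicator in (4) equals one on $J$ at every stage $j\ge1$. In Steps 1–3, we condition on $\hat p_1=p$ and write $a=\hat p_0$.

**Step 1: Choice of neighborhoods.** Choose $\delta\in(0,1)$ with $b(1-\delta)^2>(1+\delta)b''$. Take $r>0$ small enough that $v\le b''$ within distance $2r$ of $\mathcal P_0$. After decreasing $r$ if necessary, every $p$ in that neighborhood satisfies

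$$\Pr\big(\sqrt t\,|h(a)-h(p)|\ge x,\ \|a-p\|\le r\big)\le Ce^{-(1+\delta)x^2/2}\qquad(x>0).\tag{10}$$

To see this, put $\omega=x/\sqrt t$. The event is empty unless $\omega\le Cr$. By Taylor's theorem, it implies either $|\nabla h(p)^\top(a-p)|\ge(1-\delta)\omega$ or $\|a-p\|^2\ge c\delta\omega$. The Bernstein and Hoeffding inequalities bound its probability by

$$2\exp\Big(-\frac{b(1-\delta)^2x^2}{2b''+Cr}\Big)+C\exp(-c\delta x^2/r).$$

The constants do not depend on $r$, so (10) follows for small $r$.

Next, put $\gamma=(b-b')r^2/16$. If $a\in\mathcal P_0$, $p\in\mathcal P$, and $\|a-p\|\ge r$, then (1) and Pinsker's inequality give

$$bD(a\|p)-\min\{K(a,p),\beta\}\ge(b-b')D(a\|p)\ge8\gamma.$$

Extend $K$ to the simplex through $h$. The left side is then lower semicontinuous. By compactness, there is $\epsilon\in(0,r]$ such that

$$bD(a\|p)\ge\min\{K(a,p),\beta\}+4\gamma\tag{11}$$

whenever $\operatorname{dist}(a,\mathcal P_0)\le\epsilon$, $\operatorname{dist}(p,\mathcal P)\le2\epsilon$, and $\|a-p\|\ge r$. With this choice and large $M$, (5) and (6) give $g_j\le C\sqrt t$ for all $j\ge0$.

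Put $e_t=e^{-(\beta+2\gamma)t}$. Steps 2 and 3 prove that

$$\mathbb E\,g_0(y,a)\le g_1(y,p)+e_t\qquad\text{if }y\in J\text{ and }\operatorname{dist}(p,\mathcal P)\le2\epsilon.\tag{12}$$

**Step 2: Types with $\|a-p\|>r$.** An ordered sample of indices has probability at most $(q_1-q_0)^{-q_0}$ without replacement, and probability $q_1^{-q_0}$ with replacement. By the method of types, a given type $a$ therefore has probability at most

$$\Big(\frac{q_1}{q_1-q_0}\Big)^{q_0}e^{-q_0D(a\|p)}\le e^{\gamma t-btD(a\|p)}$$

when $M$ is large. If $g_0(y,a)>0$, then $|y-h(a)|\le M^{1/16}/\sqrt t$. Hence $tK(a,p)\ge t(y-h(p))^2/2-o(t)$, uniformly.

There are polynomially many types. By (11), their total contribution to the left side of (12) is at most $e^{-2\gamma t}(\Phi(y,p)+e^{-\beta t})$ for large $t$. On $J$ we have $w\le Ct$, so (5) gives $g_1\ge e^{-\gamma t}\Phi$ for large $M$. The contribution is thus at most

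$$e^{-\gamma t}g_1(y,p)+e_t.\tag{13}$$

**Step 3: Types with $\|a-p\|\le r$.** These contribute only if $\operatorname{dist}(p,\mathcal P_0)\le2r$. Let $H$ be their contribution, and put $z=\sqrt t(y-h(p))$.

If $|z|\ge M^{1/10}$, then (5) and (10) give

$$\frac H{g_1}\le C\exp\Big(-\frac{1+\delta}2(|z|-M^{1/16})^2+\frac{z^2}2+\frac{C(1+z^2)}M\Big)\le\frac12$$

for large $M$.

For $|z|\le M^{1/10}$, fix $M$ and consider any sequence with $t\to\infty$, $p\to p_*$, and $z\to z_*$. Put $v_*=v(p_*)\le b''$. Hájek's theorem and the delta method give

$$\sqrt t\,(h(a)-h(p))\Rightarrow\mathcal N\big(0,v_*(b^{-1}-M^{-1})\big),$$

and $v(a)\to v_*$ in probability. Bound (6) above by replacing $v(a)$ with $\min\{v(a),b''\}$ and dropping both restrictions. Weak convergence then yields

$$\limsup H/\sqrt t\le(1-M^{-5/4})\,\phi_{1-v_*/M}(z_*).$$

Meanwhile,

$$g_1/\sqrt t\to\phi_1(z_*)\exp\Big(\frac{v_*}{2M}(1-z_*^2)-M^{-3/2}(1+z_*^2)\Big).$$

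For $0\le x\le\frac12$, we have $\ln(\phi_{1-x}(z)/\phi_1(z))\le\frac x2(1-z^2)+x^2$. Therefore

$$\limsup\frac H{g_1}\le(1-M^{-5/4})\exp\big(b^2M^{-2}+2M^{-13/10}\big)\le1-\tfrac12M^{-5/4}$$

for large $M$. By compactness, $H\le(1-\frac13M^{-5/4})g_1$ uniformly for large $t$. Adding (13) proves (12).

**Step 4: All later stages.** Lemma 1 gives $f_j\le C\sqrt t$ everywhere. For $y\notin J$, we have $f_0=0$, so Lemmas 1 and 2 give $f_j\le g_j$ for all $j\ge1$.

For $y\in J$, define $\mathcal G_j=\{p:\operatorname{dist}(p,\mathcal P)\le\epsilon(1+1/j)\}$. We claim that

$$f_j(y,p)\le g_j(y,p)+e_t\qquad\text{for every type }p\in\mathcal G_j.\tag{14}$$

The case $j=1$ follows from (12) and $f_0\le g_0$. Suppose (14) holds at stage $j$, and let $\hat p_{j+1}\in\mathcal G_{j+1}$. The event $\hat p_j\notin\mathcal G_j$ requires $\|\hat p_j-\hat p_{j+1}\|\ge\epsilon/(j(j+1))$. With $u_j=t/q_j$, Hoeffding's inequality and Lemma 2 give

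$$\bar f_{j+1}\le e^{-u_j^{3/2}/5}g_{j+1}+e_t+C\sqrt t\,\exp(-c\epsilon^2Mt\,2^j/j^4).\tag{15}$$

By (5), on $J$,

$$\big(1-e^{-u_j^{3/2}/5}\big)g_{j+1}\ge c\,(2^jM)^{-3/2}\sqrt t\,e^{-Ct}.$$

For large $M$, this exceeds the last term of (15), simultaneously for all $j\ge1$ and $t\ge1$. Hence $\bar f_{j+1}\le g_{j+1}+e_t$, and Lemma 1 completes the induction.

**Step 5: Accuracy and cost.** Let $p\in\mathcal P$ now denote the true law. Lemmas 1 and 2 give $\Pr(Q>q_j)\le3u_j^{3/2}$ for $j\ge1$. The front end therefore stops almost surely, and its output density is $\lim_j\mathbb E_pf_j(y,\hat p_j)$.

Almost surely, $\hat p_j\in\mathcal G_j$ eventually and $g_j(y,\hat p_j)\to\Phi(y,p)$. By Step 4 and bounded convergence, the output density is at most $\Phi(y,p)+e_t\mathbf 1_J(y)$. Its total variation error is thus at most $e_t\operatorname{length}(J)\le e^{-\beta t}$ for large $t$. If $\beta=\infty$, then $e_t=0$ and the front end is exact.

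Finally,

$$\sum_{j\ge1}q_{j+1}\Pr(Q>q_j)\le6t\sum_{j\ge1}u_j^{1/2}\le21\,tM^{-1/2}.$$

Thus $\mathbb E_pQ\le q_1+21tM^{-1/2}\le2Mt$. Uniformly for $p\in\mathcal P_0$, (6) and Lemma 1 give

$$\Pr(Q>q_0)\le M^{-5/4}+2e^{-M^{1/8}/2}+o(1).$$

Therefore $\mathbb E_pQ\le q_0+q_1\Pr(Q>q_0)+21tM^{-1/2}\le(b+2M^{-1/4})t$. ∎

## Appendix C: Proof of Theorem 1

**Part (b).** Fix $\eta\in(0,1)$ and put $\beta'=(1+\eta)\beta$. By (1), $\rho_{\beta'}\le(1+\eta)\rho_\beta$. Choose $r$ so that $b$ varies by at most $\eta$ on every ball of radius $3r$ in $\mathcal P$. Take a finite $r$-net $\{p_i\}$ of $\mathcal P$, and put

$$\mathcal P_i=\{p\in\mathcal P:\|p-p_i\|\le3r\},\qquad b_i=(1+\eta)\max_{\mathcal P_i}b+\eta.$$

Apply Lemma 3 to each triple $(\mathcal P_i,b_i,\beta')$, with $2M^{-1/4}\le\eta$.

Take $\lceil\sqrt t\rceil$ pilot readings and select the $p_i$ nearest to their type. Run the corresponding front end on fresh readings. Every choice has error at most $e^{-\beta't}$ on all of $\mathcal P$, and so does their mixture. Thus $\Delta_n\le ne^{-\beta't}\to0$, with $\Delta_n=0$ if $\beta=\infty$.

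With probability tending to one uniformly, the pilot type is within $r$ of $p$, in which case $p\in\mathcal P_i$. Otherwise the conditional cost is $O(t)$. Hence $\mathbb E_pQ\le(b(p)+C\eta+o(1))t$. Let $\eta\to0$ sufficiently slowly with $t$.

**Part (a).** Choose functions $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R)$ that are bounded by $1/4$ and separate points, with each function repeated infinitely often. Given a reading $X$, draw independent bits with success probabilities $\frac12+\psi_i(X)$. By the strong law, the entire bit sequence determines $X$.

Let $p_s^k$ be the law of the first $k$ bits. Its entries are positive and smooth in $s$. Its score is the conditional expectation of $\ell_s(X)$ given those bits. By martingale convergence, its Fisher information $I_k(s)$ increases to $I(s)$. Continuity of relative entropy along increasing $\sigma$-fields likewise gives $D(p_s^k\|p_{s'}^k)\uparrow D(\nu_s\|\nu_{s'})$.

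The functions

$$\frac{D(p_s^k\|p_{s'}^k)}{\min\{(s-s')^2/2,\beta\}},$$

set to $I_k(s)$ on the diagonal, are continuous on $\mathcal I^2$. They increase to a limit that is positive and continuous by A1. By Dini's theorem, the convergence is uniform.

Fix $\eta>0$ and take $k$ large. Then both $1/I_k(s)$ and the value of (1) for the quantized sensor are at most $(1+\eta)\rho_\beta(\nu_s)$. Moreover, $s\mapsto p_s^k$ is injective with nonzero derivative.

This curve is therefore embedded. There is a smooth $h_0$ with $h_0(p_s^k)=s$ on $\mathcal I$, taking values in a slightly larger interval on which $I_k>0$. Define the one-step estimator

$$h(p)=\Big[\theta+\frac{p^\top\partial_\theta\ln p_\theta^k}{I_k(\theta)}\Big]_{\theta=h_0(p)}.$$

At $(\theta,p)=(s,p_s^k)$, the bracket equals $s$ and its $\theta$-derivative vanishes. Thus $h(p_s^k)=s$ and $v(p_s^k)=1/I_k(s)$. The quantized sensor satisfies A2, and part (b) applies with the continuous function $b=(1+\eta)\rho_\beta(\nu_s)$. Again let $\eta\to0$ slowly.

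**Part (c).** An exact front end has $D(F_\nu\|F_{\nu'})=tK(\nu,\nu')$. Wald's inequality proves the last assertion.

For the first assertion, let $b_0=\limsup\mathbb E_\nu Q/t<\rho_\beta(\nu)$. Choose $\nu'$ with $D(\nu\|\nu')<\infty$ and

$$b_0D(\nu\|\nu')<\min\{K(\nu,\nu'),\beta\}.\tag{16}$$

Let $\mathcal B=\{y:|y-s(\nu)|\le t^{-1/4}\}$. Under the Gaussian model, this set has probability $1-o(1)$ at $\nu$ and $e^{-tK(\nu,\nu')+o(t)}$ at $\nu'$. Put $\pi=F_\nu(\mathcal B)$ and $\pi'=F_{\nu'}(\mathcal B)$. It suffices to consider subsequences along which $\pi$ converges.

If the limit is below one, give all $n$ features the law $\nu$. The fraction of outputs in $\mathcal B$ then distinguishes the two dataset laws with vanishing error.

If the limit is one, Wald's inequality and data processing give

$$\pi\ln(1/\pi')-\ln2\le\mathbb E_\nu[Q]\,D(\nu\|\nu').$$

Hence $\pi'\ge e^{-t(b_0D(\nu\|\nu')+o(1))}$. By (16), $n\pi'\to\infty$, and the Gaussian probability of $\mathcal B$ at $\nu'$ is $o(\pi')$.

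Give all $n$ features the law $\nu'$, and consider the event that at least $n\pi'/2$ outputs lie in $\mathcal B$. By Chebyshev's inequality, its probability tends to one for the front end. By Markov's inequality, it tends to zero for the Gaussian model. In both cases, $\Delta_n\to1$. ∎
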